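# Truncated Distance Kernels on Length Spaces and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belanche, Vázquez and Vázquez proved that the *truncated similarity* $\max\{0,s-d(x,y)\}$ is positive semi-definite (p.s.d.) on the real line for every threshold $s$, and derived other kernels from it. We ask which spaces with a shortest-path distance can take the place of the line. We prove that a length space is an interval or a circle as soon as the similarity is p.s.d. along a sequence of thresholds that decreases to zero with bounded ratios. For a single threshold $s$, we find all finite networks of diameter at least $4s$ on which it is p.s.d. They are the circles and an explicit family of paths with short side branches near their ends. The constant 4 is best possible, as shown by trees built on the Dynkin diagram $E_8$.

## 1 Introduction

Kernel methods such as the Support Vector Machine need a similarity measure whose matrices are positive semi-definite (p.s.d.). When the data come with a distance $d$, one of the cheapest candidates is the truncated similarity

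$$k_s(x,y)=(s-d(x,y))_+=\max\{0,s-d(x,y)\},\qquad s>0. \tag{1}$$

Belanche et al. (2007) proved that (1) is p.s.d. on $\mathbb R$ by writing it as the overlap of two intervals. The result supports much of their paper. Integration over $s$ gives their Canberra similarity, and sums and exponentials give their kernels for vectors.

Many variables take values on a road map, a river basin or a surface, where distance is the length of a shortest path. On which of these spaces does the theorem survive? Individual counterexamples are known, but we know of no classification, even for trees.

We give two. The first covers all length spaces, with no assumption of smoothness, compactness or finite dimension. If (1) is p.s.d. along a sequence of thresholds decreasing to zero with bounded ratios, then the space is an interval or a circle. The second concerns one fixed threshold $s$ and finite networks of diameter at least $4s$. Here the theorem does extend to a family of branching trees, which we call *combs*, and to no other network except the circle. Exceptional trees exist with diameters arbitrarily close to $4s$.

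Section 2 fixes the terminology and reviews earlier work, and Section 3 interprets the results. Section 4 describes spaces that contain a line, and Section 5 deduces the classification of length spaces. Networks are treated in Section 6.

## 2 Kernels and similarities defined on metric spaces

A *length space* is a metric space in which the distance between two points is the infimum of the lengths of the paths joining them. It is *geodesic* if the infimum is always attained. A *geodesic* is an isometric map from an interval into the space, and a *line* is a geodesic defined on all of $\mathbb R$. A *network* is a finite connected graph whose edges are segments of positive finite length, with the shortest-path distance. All points of the edges belong to the network. Circles carry the arc-length distance.

A kernel is p.s.d. if and only if it has a *feature map*, that is, a map $Z$ into a Hilbert space with $k(x,y)=\langle Z(x),Z(y)\rangle$. On $\mathbb R$, the feature map of Belanche et al. for (1) is, up to a shift, the indicator function

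$$W_x=\mathbf 1_{[x,x+s]}\in L^2(\mathbb R). \tag{2}$$

A kernel is *conditionally p.s.d.* if $\sum c_ic_jk(x_i,x_j)\ge0$ whenever $\sum c_i=0$.

On the line, the validity of (1) for all $s$ is equivalent to the convexity criterion of Pólya (1949). The case of the circle is also classical; see Gneiting (2013) for criteria on circles and spheres. The kernel fails in the Euclidean plane (Armstrong and Jabin (1981)). Its powers on normed spaces are studied by Zastavnyi (2000). For the $\ell_1$ norm of $\mathbb R^n$, for instance, the least valid exponent is $2n-1$.

On networks, Ver Hoef et al. (2006) showed by example that standard covariance models can become invalid with the shortest-path distance. Anderes et al. (2020) give sufficient conditions on trees in terms of the number of leaves, and necessary conditions obtained from stars; see also Tang and Zimmerman (2020). These sufficient conditions pass through an embedding in $\ell_1^n$, so they do not cover (1) on any branching tree. Alegría (2026) restores validity on trees by changing the distance.

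Two other results are close in spirit. Feragen et al. (2015) show that validity of the geodesic Gaussian kernel for all bandwidths forces flatness. On the vertices of an unweighted graph with adjacency matrix $A$ we have $k_2=2I+A$, and the graphs for which this matrix is p.s.d. were described through root systems by Cameron et al. (1976). Section 6 applies their idea to increments of the feature map. The weighted diagrams used there are the graphs of spectral radius 2 listed by Smith (1970).

## 3 Semantics and applicability

The threshold $s$ is the distance beyond which two observations are regarded as unrelated. A smaller threshold gives a sparser kernel matrix, so the useful range is the one in which $s$ is small compared with the space. The threshold is commonly tuned on a geometric grid such as $s=2^{-n}$. Theorem 2 says that the only length spaces on which the whole grid is safe are those of a linear or a periodic variable.

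A fixed threshold allows a little more. Picture a long road with some dead-end streets near its two ends, and fold each street onto the road, towards the nearer end. The kernel is valid if the folded streets do not overlap and, before folding, the tip of each street is within distance $s$ of that end. By Theorem 3, any other junction makes the kernel invalid once the diameter reaches $4s$, however short the offending street may be.

The reason is that small increments of the feature map interact only when they occur at the same place or exactly $s$ apart. On a network without short cycles, their Gram matrix is proportional to $2I-A$, where $A$ records the pairs at distance $s$. On a segment this graph is a union of paths. A junction makes it branch, and few branching graphs keep $2I-A$ p.s.d.

## 4 Truncated similarity on spaces containing a line

We first show that every point looks like an interval when seen from a line.

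**Lemma 1.** *Let $Y$ be a metric space on which $k_s$ is p.s.d. for an unbounded set of thresholds, and let $\gamma$ be a line in $Y$. For every $p\in Y$ there is an interval $I_p=[a_p,b_p]$ such that*

$$d(p,\gamma(x))=\operatorname{diam}(I_p\cup\{x\}),\qquad x\in\mathbb R. \tag{3}$$

*Moreover, there is a map $V$ from $Y$ into a Hilbert space such that*

$$2d(p,q)=|a_p-a_q|+|b_p-b_q|+\|V(p)-V(q)\|^2. \tag{4}$$

PROOF. *First step.* Fix a valid threshold $s$, with feature map $Z$. The vectors $Z(\gamma(x))$ have the same inner products as the functions (2). These span a dense subspace of $L^2(\mathbb R)$, because a function orthogonal to all of them is $s$-periodic and hence zero. We may therefore identify the closed span of the $Z(\gamma(x))$ with $L^2(\mathbb R)$.

Let $f_p$ be the orthogonal projection of $Z(p)$ on this subspace, and put $\phi(x)=d(p,\gamma(x))$. Then

$$(s-\phi(x))_+=\int_x^{x+s}f_p(u)\,du. \tag{5}$$

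The left side has compact support. Differentiating, we get $f_p(x+s)=f_p(x)$ for almost all large $|x|$, so the square-integrable function $f_p$ has compact support too. It follows that

$$\sum_{n\in\mathbb Z}(s-\phi(x+ns))_+=\int_{\mathbb R}f_p$$

does not depend on $x$.

*Second step.* If $|x|\le s-\phi(0)$, the triangle inequality gives $\phi(x)\le s$, and also $\phi(x+ns)\ge s$ for $|n|\ge2$. Thus

$$\phi(x)-(s-\phi(x+s))_+-(s-\phi(x-s))_+ \tag{6}$$

has the same value for all such $x$. The functions $y\mp\phi(y)$ are non-decreasing, and $y-\phi(y)\le y'+\phi(y')$ for all $y,y'$. Hence the limits

$$a_p=\lim_{y\to+\infty}(y-\phi(y)),\qquad b_p=\lim_{y\to-\infty}(y+\phi(y))$$

are finite and $a_p\le b_p$. Letting $s\to\infty$ through valid thresholds in (6), we find that

$$\phi(x)-(a_p-x)_+-(x-b_p)_+$$

is constant on $\mathbb R$. Letting $x\to+\infty$ shows that the constant is $b_p-a_p$. This is (3).

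*Third step.* By (3), the indicator of $[b_p,a_p+s]$ satisfies (5) when $s>b_p-a_p$. By density it equals $f_p$. Given finitely many points, take a valid $s$ larger than their mutual distances and than the diameter of the union of their intervals. Then

$$\langle Z(p)-f_p,\,Z(q)-f_q\rangle=\operatorname{diam}(I_p\cup I_q)-d(p,q).$$

The right side does not depend on $s$, so it is a p.s.d. kernel on $Y$. Let $V$ be its feature map. Formula (4) follows from the identity

$$2\operatorname{diam}(I_p\cup I_q)=|I_p|+|I_q|+|a_p-a_q|+|b_p-b_q|.\qquad\square$$

By (3), the distance from $p$ to the line is the length $|I_p|$, and $\gamma(I_p)$ is the set of nearest points.

**Lemma 2.** *In the setting of Lemma 1, let $e$ be an endpoint of $I_p$. Let $q$ lie on a geodesic from $\gamma(e)$ to $p$, at distance $t$ from $\gamma(e)$. Then $I_q$ is the subinterval of $I_p$ of length $t$ that contains $e$.*

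PROOF. We have $d(p,q)=|I_p|-t$, so $q$ is at distance at least $t$ from the line. Hence $|I_q|=t$ and $e\in I_q$. Every $x\in I_q$ satisfies $d(p,\gamma(x))\le|I_p|$, and so belongs to $I_p$. $\square$

We shall pass to limits by a standard construction (Bridson and Haefliger (1999), Ch. I.5). Fix a non-principal ultrafilter on $\mathbb N$. The *ultralimit* of spaces $(X_n,d_n)$ with base points $o_n$ consists of the sequences $(x_n)$ with $d_n(x_n,o_n)$ bounded. Its distance is the limit of $d_n$ along the ultrafilter, and sequences at distance zero are identified. We use two facts.

- An ultralimit of length spaces is geodesic, since almost shortest paths of constant speed converge to shortest paths.
- If $k_{s_n}$ is p.s.d. on $X_n$ and $s_n$ has limit $s\in(0,\infty)$ along the ultrafilter, then $k_s$ is p.s.d. on the ultralimit. Indeed, its matrices are limits of p.s.d. matrices. The same holds for the conditional property.

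**Theorem 1.** *Let $Y$ be a geodesic space on which $k_s$ is p.s.d. for an unbounded set of thresholds. If $Y$ contains a line, then $Y$ lies within a bounded distance of that line.*

PROOF. *First step.* Suppose there are points $p_n$ with $|I_{p_n}|\to\infty$. Let $\eta_n$ be a geodesic from $\gamma(a_{p_n})$ to $p_n$. By Lemma 2,

$$d\big(\eta_n(t),\gamma(a_{p_n}+x)\big)=\operatorname{diam}([0,t]\cup\{x\}).$$

Replace $Y$ by its ultralimit with base points $\gamma(a_{p_n})$. The hypotheses are preserved. We now have a line, again called $\gamma$, and a geodesic $\eta$ defined on $[0,\infty)$, with

$$d(\eta(t),\gamma(x))=\begin{cases}t-x,&x\le0,\\ \max\{t,x\},&x\ge0.\end{cases} \tag{7}$$

Thus the path $\gamma'$ that follows $\gamma$ on $(-\infty,0]$ and $\eta$ on $[0,\infty)$ is a second line. Let $I$ and $V$ be given by Lemma 1 for $\gamma$, and $I'$ for $\gamma'$. From (7), for $t\ge0$,

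$$I_{\gamma'(t)}=I'_{\gamma(t)}=[0,t],\qquad d(\gamma(t),\gamma'(t))=t.$$

*Second step.* For $u,v\ge0$ put $t=u+v$. Choose a geodesic from $\gamma(t)$ to $\gamma'(t)$, and let $m=m(u,v)$ be its point at distance $u$ from $\gamma(t)$. Lemma 2, applied to each of the two lines, gives

$$I_m=[v,u+v],\qquad I'_m=[u,u+v].$$

The second equality implies $d(m,\gamma'(u))=v$. Apply (4) to $m$ and $\gamma'(u)$, whose intervals are $[v,u+v]$ and $[0,u]$. It reads

$$2v=v+v+\|V(m)-V(\gamma'(u))\|^2,$$

so $V(m)=V(\gamma'(u))$. Formula (4) also gives $\|V(\gamma'(u))-V(\gamma'(\tilde u))\|^2=|u-\tilde u|$. A last application of (4) yields

$$d\big(m(u,v),m(\tilde u,\tilde v)\big)=N(u-\tilde u,v-\tilde v),\qquad N(u,v)=\tfrac12\big(|u|+|v|+|u+v|\big). \tag{8}$$

*Third step.* Every finite subset of the normed plane $(\mathbb R^2,N)$ can be translated into the positive quadrant, so by (8) it embeds isometrically in $Y$. Hence Lemma 1 applies to this plane. But $x\mapsto(x/2,x/2)$ is a line there, and the distance from its point of parameter $x$ to $(1,-1)$ is $1+|x|/2$ for $|x|\le2$. A function of the form (3) has only the slopes $0$ and $\pm1$, so we have a contradiction. $\square$

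## 5 Truncated similarity on length spaces

**Theorem 2.** *For a length space $X$ with more than one point, the following are equivalent.*

*(a) $X$ is isometric to an interval of $\mathbb R$, possibly unbounded, or to a circle.*

*(b) $k_s$ is p.s.d. on $X$ for every $s>0$.*

*(c) $F(d(x,y))$ is p.s.d. on $X$ for every continuous, convex, non-increasing $F:[0,\infty)\to[0,\infty)$.*

*(d) There is a sequence $s_n$ decreasing to $0$, with $s_n/s_{n+1}$ bounded, such that every $k_{s_n}$ is conditionally p.s.d. on $X$.*

PROOF. *First step.* We recall the known implications. On an interval, (b) follows from (2). On a circle of length $\lambda$, arcs of length $s\le\lambda/2$ play the role of the intervals, and for larger $s$ we have $k_s=k_{\lambda/2}+s-\lambda/2$. So (a) implies (b).

Every $F$ in (c) is a pointwise limit of non-negative combinations of the constant 1 and the functions $(s-t)_+$, which themselves belong to the class. So (b) and (c) are equivalent; this is the argument used by Belanche et al. for the Canberra similarity. Clearly (b) implies (d).

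*Second step.* Assume (d), with $s_n/s_{n+1}\le C$. We may suppose that $X$ is geodesic. Indeed, $X$ embeds isometrically in the ultralimit of the constant sequence, which is geodesic and satisfies (d). A subset of an interval or circle that is a length space for the induced distance is again an interval or a circle.

We also note that on an unbounded space a conditionally p.s.d. $k_s$ is p.s.d. Given coefficients with sum $m$, add $M$ new points at distance at least $s$ from each other and from the old ones, each with coefficient $-m/M$. The new coefficients sum to zero, and the quadratic form increases by $sm^2/M$, which tends to $0$.

*Third step.* We claim that $\gamma((0,\ell))$ is open for every geodesic $\gamma:[0,\ell]\to X$. Otherwise there are points $p_n$ outside the image of $\gamma$ that converge to a point $\gamma(x)$ with $0<x<\ell$. Let $\gamma(x_n)$ be a point of $\gamma$ nearest to $p_n$, and put $r_n=d(p_n,\gamma(x_n))/n$. Then $x_n\to x$ and $r_n\to0$.

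Let $Y$ be the ultralimit of the spaces $(X,d/r_n)$ with base points $\gamma(x_n)$. In $Y$ the geodesic $\gamma$ becomes a line. The geodesics from $\gamma(x_n)$ to $p_n$ have rescaled length $n$, and they provide points of $Y$ at every distance from this line.

For any $T>0$ and all large $n$, the interval $[Tr_n,CTr_n]$ contains a term of the sequence in (d). Hence $k_s$ is conditionally p.s.d. on $Y$ for some $s\in[T,CT]$, and by the second step it is p.s.d. This contradicts Theorem 1.

*Fourth step.* Let $z\in X$, and take a geodesic $\gamma:[0,\ell]\to X$ starting at $z$. If the open ball of radius $\ell/4$ about $z$ lies in $\gamma$, it is isometric to $[0,\ell/4)$.

Otherwise take a point of the ball outside $\gamma$ and join it to $\gamma(\ell/4)$ by a geodesic, of length less than $\ell/2$. This geodesic meets the boundary of the open set $\gamma((0,\ell))$, which is contained in $\{z,\gamma(\ell)\}$. It is too short to reach $\gamma(\ell)$, so it passes through $z$ as an interior point. By the third step, $z$ has a neighbourhood isometric to an open interval.

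Thus $X$ is a connected one-dimensional manifold, possibly with boundary, and is locally isometric to an interval. Since its distance is a length metric, parametrization by arc length gives (a). $\square$

Condition (d) also limits the two other constructions of Belanche et al. that use the truncated distance. If $\exp(-\min\{s,d\}/\sigma)$ is p.s.d. for all $\sigma>0$, then letting $\sigma\to\infty$ shows that $k_s$ is conditionally p.s.d. The same conclusion holds if $k_s$ is one coordinate term of a p.s.d. additive kernel, as we see by fixing the other coordinates. Hence neither construction works at all thresholds when a variable ranges over any other length space.

Some assumption on the space is needed. On an ultrametric space the relation $d<t$ is an equivalence, so $k_s=\int_0^s\mathbf 1_{\{d<t\}}\,dt$ is always p.s.d. The next example shows that the thresholds in (d) must approach zero. It also shows that in Theorem 1 the space need not equal the line.

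**Proposition 1.** *There is a geodesic space, consisting of a line and a solid triangle attached to it along one side, on which $k_s$ is p.s.d. for every $s\ge1$.*

PROOF. The points are the intervals $[a,b]\subseteq[0,1]$, which form the triangle, and the degenerate intervals $[x,x]$, $x\in\mathbb R$, which form the line. For $I=[a,b]$ and $J=[a',b']$ put

$$d(I,J)=\tfrac12\Big(|a-a'|+|b-b'|+\big||I|-|J|\big|\Big)=\operatorname{diam}(I\cup J)-\min\{|I|,|J|\}.$$

This distance comes from a norm on the $(a,b)$-plane, in which the triangle and the line are convex. For $x>1$ and $I$ in the triangle we have $d(I,[x,x])=d(I,[1,1])+x-1$, and similarly for $x<0$. So the space is geodesic. For $s\ge1$,

$$k_s(I,J)=(s-\operatorname{diam}(I\cup J))_++\min\{|I|,|J|\},$$

because either the last term vanishes or the diameter is at most 1. The first term is the overlap of $[b,a+s]$ and $[b',a'+s]$. The second is the overlap of $[0,|I|]$ and $[0,|J|]$. Both are p.s.d. $\square$

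## 6 Kernels defined on networks

For networks, a single threshold is enough to force a classification.

**Definition 1 (comb).** *An $s$-comb is a tree made of a segment $[0,D]$ with $D>2s$, the spine, and finitely many further segments, the teeth, each attached to the spine by one end. There may be no teeth. A tooth of length $\ell$ attached at $r$ must satisfy*

$$\ell\le\min\{r,D-r\},\qquad \ell+\min\{r,D-r\}\le s. \tag{9}$$

*Its shadow is $(r-\ell,r)$ if $r<D/2$, and $(r,r+\ell)$ if $r>D/2$. The shadows must be pairwise disjoint.*

The first inequality in (9) ensures that the diameter is $D$.

**Theorem 3.** *Let $X$ be a network of diameter $D\ge4s$. Then $k_s$ is p.s.d. on $X$ if and only if $X$ is a circle or an $s$-comb.*

By rescaling, we take $s=1$ and write $k=k_1$ for the rest of the section.

**Definition 2 (balanced family).** *A moving point is a map $t\mapsto x(t)$ that runs along an arc of $X$ at unit speed, for $t$ in an open interval. In a family of moving points the interval is common to all, and the points are distinct for each $t$. Two of them are linked, $x_i\sim x_j$, if $d(x_i(t),x_j(t))=1$ for all $t$. A finite family is balanced by weights $c_i>0$ if*

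$$2c_i\le\sum_{j:\,x_j\sim x_i}c_j\qquad\text{for every }i.$$

**Lemma 3.** *Suppose that $k$ is p.s.d. on a network with no cycle of length at most 2, and let the family $x_1,\dots,x_n$ be balanced by weights $c_i$. Then:*

*(i) there is no point $p$ for which $t\mapsto\sum_ic_ik(p,x_i(t))$ is strictly monotone;*

*(ii) the family cannot be enlarged by a moving point $x_0$ linked to one of its members.*

PROOF. Consider any finite family of moving points. The functions $d(x_i(t),x_j(t))$ are piecewise affine. We can therefore choose $t_0$ such that no $x_i(t_0)$ is a vertex, and each of these functions either differs from 1 at $t_0$ or equals 1 near $t_0$. Let $A_{ij}=1$ in the second case and $A_{ij}=0$ in the first. With $Z$ a feature map and $\tau>0$ small, put

$$\alpha_i=\big(Z(x_i(t_0+\tau))-Z(x_i(t_0))\big)/\sqrt\tau.$$

We claim that these vectors have Gram matrix $2I-A$. Clearly $\|\alpha_i\|^2=2$. For $i\ne j$ write $g(u,v)=k(x_i(t_0+u),x_j(t_0+v))$, so that

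$$\tau\langle\alpha_i,\alpha_j\rangle=g(\tau,\tau)-g(\tau,0)-g(0,\tau)+g(0,0). \tag{10}$$

Let $\delta=d(x_i(t_0),x_j(t_0))$. If $\delta>1$, then $g$ vanishes near the origin. If $\delta\le1$, the shortest arc between the two points is unique, since two such arcs would contain a cycle of length at most 2. The finitely many other arcs are strictly longer, so near the origin the distance is $\delta\pm u\pm v$ with fixed signs. For $\delta<1$, the function $g$ is therefore affine and (10) vanishes. For $\delta=1$, the distance is $1\pm(u-v)$ and (10) equals $-\tau$. This proves the claim.

For a balanced family we get

$$\Big\|\sum_ic_i\alpha_i\Big\|^2=\sum_ic_i\Big(2c_i-\sum_jA_{ij}c_j\Big)\le0,$$

so $\sum_ic_i\alpha_i=0$. Taking the inner product with $Z(p)$ gives (i). For (ii), choose $t_0$ and $\tau$ for the enlarged family. Then $\langle\alpha_0,\sum_ic_i\alpha_i\rangle=-\sum_iA_{0i}c_i<0$, which is impossible. $\square$

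PROOF OF THEOREM 3. In the first four steps we assume that $k$ is p.s.d., with feature map $Z$.

*First step: short cycles.* Suppose $X$ has a cycle, and let $\Gamma$ be a shortest one, of length $\lambda$. It is isometrically embedded, since a shortcut would produce a shorter cycle. We show that $\lambda>2$.

Assume $\lambda\le2$, and write $x^*$ for the antipode of $x\in\Gamma$. Then $k(x,y)+k(x^*,y)=2-\lambda/2$ for all $x,y\in\Gamma$. All inner products among the vectors $Z(x)+Z(x^*)$ thus equal $4-\lambda$, so these vectors coincide. Hence, for every $p\in X$, the sum $k(p,x)+k(p,x^*)$ does not depend on $x$.

Choose $x$ such that neither $x$ nor $x^*$ is a vertex, and let $\theta\in(0,1)$ be smaller than their distances to the vertices. Since $D\ge4$ and $\Gamma$ has diameter at most 1, some point $p$ is at distance exactly $1-\theta$ from $\Gamma$. Every path from $p$ enters $\Gamma$ at a vertex, so $k(p,x)+k(p,x^*)=0$. At a point of $\Gamma$ nearest to $p$ the sum is at least $\theta$, a contradiction. Lemma 3 is therefore available.

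*Second step: long cycles.* Suppose $X\ne\Gamma$. Then an edge outside $\Gamma$ starts at some $v\in\Gamma$. Let $h(t)$ be its point at distance $t$ from $v$, for small $t>0$. Identify $\Gamma$ with $\mathbb R/\lambda\mathbb Z$ so that $v=0$, and put $y_n(t)=n-t$. Arcs of length 1 are shortest paths, so $y_n\sim y_{n+1}$ and $h\sim y_1$.

If $y_{-2},\dots,y_5$ are distinct, give $y_{-2},\dots,y_4$ the weights $1,2,3,4,3,2,1$ and give $h$ the weight 2. This family is balanced, and $y_5$ is linked to it. Otherwise the sequence $y_n$ is periodic, with least period between 3 and 7. One period is balanced by equal weights, and $h$ is linked to it. Both cases contradict Lemma 3(ii). So $X$ is a circle or a tree.

*Third step: junctions.* Let $X$ be a tree. Suppose that three arcs $H,L,R$, parametrized by length, start at a point $v$ and are otherwise disjoint. Let their lengths satisfy $0<\ell_H\le\ell_L\le\ell_R$ and $\ell_L+\ell_R\ge4$. We claim that

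$$\ell_H+\ell_L\le1. \tag{11}$$

Consider the moving points $h=H(t)$, $L_n^\pm=L(n\pm t)$ and $R_n^\pm=R(n\pm t)$, whenever they exist. They are distinct for $0<t<1$, $t\ne1/2$. They form two chains joined through $h$:

$$\begin{gathered}R_3^-\sim R_2^-\sim R_1^-\sim L_0^+\sim L_1^+,\qquad L_2^-\sim L_1^-\sim R_0^+\sim R_1^+\sim R_2^+,\\ R_1^-\sim h\sim L_1^-.\end{gathered} \tag{12}$$

Assume that (11) fails. Each row of the following table is a balanced family, where a dash means that the point is omitted. The rows are the affine Dynkin diagrams $\tilde D_6$, $\tilde E_8$ and $\tilde E_8$.

| Case | $R_3^-$ | $R_2^-$ | $R_1^-$ | $L_0^+$ | $L_1^+$ | $h$ | $L_2^-$ | $L_1^-$ | $R_0^+$ | $R_1^+$ | $R_2^+$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\ell_L\ge2$ | – | 1 | 2 | 1 | – | 2 | 1 | 2 | 1 | – | – |
| $1<\ell_L<2$ | – | 3 | 6 | 4 | 2 | 5 | – | 4 | 3 | 2 | 1 |
| $\ell_L\le1$ | 2 | 4 | 6 | 3 | – | 5 | – | 4 | 3 | 2 | 1 |

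In the first case the points exist for small $t$, and so does $L_1^+$, which is linked to $L_0^+$. This contradicts Lemma 3(ii).

In the second case $\ell_R>2$, and the points exist for small $t$. We have $\sum_ic_ik(v,x_i(t))=10t+12(1-t)$, which contradicts Lemma 3(i).

In the third case $\ell_R\ge3$, and the points exist for $1-\ell_L<t<\ell_H$. This interval is non-empty because (11) fails, and we take a subinterval that avoids $1/2$. Now $\sum_ic_ik(v,x_i(t))=10t+11(1-t)$, which again contradicts Lemma 3(i).

*Fourth step: shadows.* Take a longest arc $[0,D]$ of the tree as the spine. Let $p$ be a point off the spine, with nearest spine point $r$ and depth $t=d(p,r)$. Maximality gives $t\le\min\{r,D-r\}$, and (11) then gives $t+\min\{r,D-r\}\le1$. So either $r<1$ or $r>D-1$. In the first case call $p$ a *left* point, of *level* $r-t\in[0,1)$. The level maps each left edge isometrically onto an interval.

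Suppose that two left edges share an open interval of levels $x$. Their two points of level $x$, together with the spine points $x$ and $x+2$, are all at distance 1 from the spine point $x+1$. Give these four points the weight 1 and give $x+1$ the weight 2. The family is balanced, and the spine point $x+3<D$ is linked to it. This contradicts Lemma 3(ii).

Hence distinct left edges have non-overlapping ranges of levels, and the same holds at the right end. In particular there is no junction off the spine, since two edges leading away from the spine at such a junction would share levels. The branches are therefore teeth that satisfy (9) and have disjoint shadows, so $X$ is a comb.

*Fifth step: the converse.* Circles are covered by Theorem 2. For a comb we exhibit a feature map in $L^2(\mathbb R)$. Send the spine point $y$ to $W_y=\mathbf 1_{[y,y+1]}$. Send the point $p$ of level $x$ on a left tooth attached at $r$ to

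$$Z(p)=W_x-2\cdot\mathbf 1_{[x,r]}.$$

Right teeth are treated by the reflection $u\mapsto D+1-u$. We compare $p$ with each kind of point.

- For a spine point $y\ge r$, the inner product is $(1-(y-x))_+$, and $d(p,y)=y-x$.
- For a spine point $y<r$, it is $1-|x-y|-2(r-\max\{x,y\})=1-(r-x)-(r-y)$. This equals $1-d(p,y)$, which is non-negative by (9).
- For a point of level $x'$ on the same tooth, the two functions have the same sign on their common support. The inner product is $1-|x-x'|$.
- For two different left teeth, we may assume that the other point $p'$, of level $x'$, is on a tooth attached at $r'<r$. Disjointness of the shadows gives $r'\le x$. Thus $Z(p')=W_{x'}$ on the support of $Z(p)$, and $d(p,p')=d(p,x')$. The second case applies.
- For a point on a right tooth, the supports are disjoint and the distance exceeds 1.

In every case the inner product equals $k$. $\square$

The first four steps use at most 19 points at a time, namely nine moving points at two values of $t$ and one fixed point. So whenever $k_s$ fails on a network of diameter at least $4s$, it already fails on a matrix of order at most 19.

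We now show that the constant 4 cannot be lowered. Let $T_\varepsilon$ be the tree with three legs $H,L,R$ of lengths $\varepsilon$, $2-\varepsilon$ and $2$, where $0<\varepsilon<1/2$. Its diameter is $4-\varepsilon$. It is not a 1-comb, because every junction of a 1-comb is within distance 1 of two leaves.

**Proposition 2.** *The kernel $k$ is p.s.d. on $T_\varepsilon$ if and only if $\varepsilon\le1/12$.*

PROOF. *First step.* Let $v$ be the junction. For $0<t<1/2$, $t\ne\varepsilon$, consider eight points $x_i(t)$. Seven of them are $L_0^+,L_1^\pm,R_0^+,R_1^\pm,R_2^-$. The eighth is $h$ if $t<\varepsilon$, and $L_2^-$ if $t>\varepsilon$. They sweep out the tree exactly once, apart from finitely many points.

All their links are listed in (12). They form the Dynkin diagram $E_8$ for $t<\varepsilon$, and two paths on four vertices for $t>\varepsilon$. These graphs have spectral radius less than 2 (Smith (1970)). So if $A(t)$ is the adjacency matrix, $C(t)=2I-A(t)$ is positive definite.

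Put $\beta_i=\frac{d}{dt}k(v,x_i(t))$. It equals $-1$ at $h,L_0^+,R_0^+$, equals $1$ at $L_1^-,R_1^-$, and vanishes elsewhere. For $x\in T_\varepsilon$ define a vector $f^x(t)$ as follows. If $x_i(t)$ lies on the arc from $v$ to $x$, then $f_i^x(t)$ is $1$ or $-1$ according as $x_i$ moves away from or towards $v$. Otherwise it is 0. Integration along the arc gives

$$k(v,x)-1=\int_0^{1/2}\beta^Tf^x\,dt. \tag{13}$$

We claim that also

$$k(x,y)-k(x,v)-k(v,y)+1=\int_0^{1/2}(f^x)^TCf^y\,dt. \tag{14}$$

Both sides are additive when the arcs from $v$ to $x$ and from $v$ to $y$ are subdivided. Cut $(0,1/2)$ at $\varepsilon$ and at the parameters of $x$ and $y$. It suffices to compute the mixed difference of $k(x_i(t),x_j(t'))$, as in (10), over a product $J\times J'$ of two of the resulting intervals.

On this product the distance has the form $|n\pm t\pm t'|$ with $n$ an integer. The sum $t+t'$ stays in $[0,1]$, and $t-t'$ crosses an integer only if $J=J'$. So the kernel is affine on $J\times J'$ unless $J=J'$ and either $i=j$ or $x_i\sim x_j$. In these two cases the mixed difference is $2|J|$ and $-|J|$, respectively. This proves (14).

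*Second step.* We solve $Cw=\beta$. For $t<\varepsilon$, in the order $R_2^-,R_1^-,L_0^+,L_1^+,h,L_1^-,R_0^+,R_1^+$,

$$\beta=(0,1,-1,0,-1,1,-1,0),\qquad w=-(4,8,6,3,7,5,4,2),\qquad\beta^Tw=4.$$

For $t>\varepsilon$, each of the two paths has $\beta=(0,1,-1,0)$ and $w=\frac15(1,2,-2,-1)$. Together they give $\beta^Tw=8/5$. Hence

$$1-\int_0^{1/2}\beta^Tw\,dt=1-4\varepsilon-\frac85\Big(\frac12-\varepsilon\Big)=\frac{1-12\varepsilon}5.$$

*Third step.* Given finitely many real coefficients $c_x$, put $m=\sum c_x$ and $f=\sum c_xf^x$. By (13) and (14),

$$\begin{aligned}\sum_{x,y}c_xc_yk(x,y)&=m^2+\int_0^{1/2}\big(2m\beta^Tf+f^TCf\big)\,dt\\&=\frac{1-12\varepsilon}5\,m^2+\int_0^{1/2}(f+mw)^TC(f+mw)\,dt.\end{aligned}$$

This is non-negative if $\varepsilon\le1/12$.

Conversely, every vector-valued step function is a linear combination of the $f^x$. Since $f^v=0$, the coefficient of $v$ can then be used to prescribe $m$. The choice $f=-w$, $m=1$ makes the form negative when $\varepsilon>1/12$. $\square$

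## 7 Conclusions

The truncated Euclidean similarity has very little room to extend beyond the real line. Among length spaces, validity on a geometric grid of thresholds tending to zero characterizes intervals and circles, and so does Pólya's convexity criterion. For one threshold $s$, the valid networks of diameter at least $4s$ are the circles and the combs, and the constant 4 is sharp.

Two cases are not settled here. We have not classified the networks of diameter less than $4s$, and we do not know whether the bound on the ratios $s_n/s_{n+1}$ can be removed from Theorem 2.
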